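# Cardinality Homogeneous Set Systems, Total Dual Integrality, and Dual Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(n;a)$ be the convex hull of the 0/1-vectors of length $n$ whose number of ones belongs to a given sequence $a$. Grötschel described $P(n;a)$ by at most $2^n+O(n)$ inequalities and observed that his system need not be totally dual integral. We determine how far its dual solutions can be improved by other systems with integer coefficients and no additional variables. For $a\ne(0,n)$ we give the minimal totally dual integral system explicitly, up to the $2n+2$ bound constraints. In the worst case over $a$ it has $\Theta(5^n/n^2)$ inequalities. If an optimum dual solution may have a common denominator up to $D$, the worst-case number of inequalities needed is $2^{n+\Theta(n/D)}$ for $D\le\sqrt n/4$. It drops to $n^{O(1)}2^n$ once $D$ exceeds a sufficiently large constant times $\sqrt n$.

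**MSC 2020.** 90C27, 90C57, 90C10, 52B20

**Key words.** Cardinality homogeneous set systems, total dual integrality, Schrijver system, Hilbert basis, polyhedral combinatorics

## 1 Introduction

A linear description of a combinatorial polytope provides optimality certificates, namely the solutions of the dual linear program. Their denominators can be reduced by adding redundant inequalities, and one would like to know how many are needed.

We study this question for the polytopes of cardinality homogeneous set systems, which include the cycle polytopes of uniform matroids. Grötschel [9] solved their dual programs greedily, with denominators as large as the size $n$ of the ground set. We show that, in the worst case, integral certificates raise the number of inequalities from about $2^n$ to about $5^n$. At the price of a polynomial factor the denominators can be reduced to order $\sqrt n$, and no further.

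## 2 Total Dual Integrality

A *description* of a polytope $P\subseteq\mathbb R^n$ is a finite system $Gx\le b$ with solution set $P$ and with $G$ an *integer* matrix. It has *dual denominator at most $D$* if, for every $c\in\mathbb Z^n$, the program
$$\min\{b^Ty\mid G^Ty=c,\ y\ge0\}$$
has an optimum solution $y$ such that $ky$ is integral for some $k\in\{1,\dots,D\}$. For $D=1$ this is *total dual integrality* (TDI), introduced by Edmonds and Giles [5]. Giles and Pulleyblank [7] constructed TDI descriptions from Hilbert bases of normal cones, and Schrijver [14] proved the following.

**Theorem 1.** *A full-dimensional rational polytope has a unique minimal TDI description.*

Such minimal systems are known, e.g., for matchings [4], odd joins [15], and length polyhedra of interval orders [12]. Dual solutions whose denominators are powers of two are studied in [1].

Grötschel's inequalities have been carried over to paths and cycles [11], to matroids [13], and to more general greedy systems [6]. On dual integrality for his original polytopes, the only results we know are his dual greedy algorithm and his four-dimensional counterexample [9, Algorithm 8.16 and Example 8.18].

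## 3 Cardinality Homogeneous Set Systems

Let $E=\{1,\dots,n\}$, and let $a=(a_1,\dots,a_m)$ be integers with $0\le a_1<\dots<a_m\le n$. We write $\chi^F$ for the incidence vector of $F$ and $x(F)=\sum_{j\in F}x_j$. Set
$$P(n;a):=\operatorname{conv}\{\chi^C\mid C\subseteq E,\ |C|\in\{a_1,\dots,a_m\}\}.$$
The *bounds* are the $2n+2$ inequalities $0\le x_j\le1$ and $a_1\le x(E)\le a_m$. A *gap* is a pair $\alpha=a_i$, $\beta=a_{i+1}$ with $g:=\beta-\alpha\ge2$. For each gap and each $F\subseteq E$ with $\alpha<|F|<\beta$ there is a *cardinality-forcing inequality* (CF-inequality)
$$g\,x(F)-(|F|-\alpha)\,x(E)\le(\beta-|F|)\,\alpha .$$

**Theorem 2 (Grötschel [9]).** *The bounds and the CF-inequalities form a description of $P(n;a)$ with dual denominator at most $n$.*

Let $N(n,D)$ be the least number such that *every* $P(n;a)$ has a description with at most that many inequalities and dual denominator at most $D$. For $n\ge3$ the polytope $P(n;1,n-1)$ is a cross-polytope, so $N(n,D)\ge2^n$. We prove the following, in which all implied constants are absolute.

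**Theorem 3.**

(a) $N(n,1)=\Theta(5^n/n^2)$.

(b) *If $1\le D\le\sqrt n/4$, then*
$$\binom n{\lfloor n/2\rfloor}2^{n/(8D)}\le N(n,D)\le2^{\,n+6n/D+O(\log^2n)}.$$

(c) *There is a constant $\gamma$ such that $N(n,D)\le n^{O(1)}2^n$ whenever $n\ge2$ and $D\ge\gamma\sqrt n$.*

Thus $N(n,D)/2^n$ falls from $2^{\Theta(\sqrt n)}$ to a polynomial while $D$ changes by a constant factor. We do not locate the transition more precisely, and we have not optimized the constants. Section 4 determines the minimal TDI system. Sections 5, 6, and 7 prove (a), (b), and (c).

## 4 Profiles and Atoms

Fix a gap and sets $A\subset B\subseteq E$ with $|A|=\alpha$ and $|B|=\beta$. Put $W:=B\setminus A$, so that $|W|=g$. A vector $x\in\mathbb R^W$ has *height* $t$ if $0\le x_j\le t$ for all $j$; the value $t$ need not be attained. Its *inner* entries are those with $0<x_j<t$.

A *profile* is a pair $(z,t)$, where $t\ge0$ is an integer, $z$ is an integer vector of height $t$, and the *index* $\kappa:=z(W)/g$ is an integer. Extend $z$ to $\hat z\in\mathbb Z^E$ by the value $t$ on $A$ and $0$ outside $B$. The *profile inequality* is
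$$\sum_{j\in E}(\hat z_j-\kappa)\,x_j\le(t-\kappa)\,\alpha .\tag{1}$$

It is valid for $P(n;a)$. For sets of size at most $\alpha$ this follows from $\hat z_j\le t$ and $\kappa\le t$. For sets of size at least $\beta$ the left side is at most $t\alpha+\kappa g-\kappa\beta=(t-\kappa)\alpha$. Equality holds at $\chi^A$ and $\chi^B$.

The CF-inequalities come from the profiles $(g\chi^{F\setminus A},g)$ with $A\subset F\subset B$. Profiles are added componentwise, and their inequalities add accordingly. An *atom* is a nonzero profile that is not the sum of two nonzero profiles. The two atoms of height one give sums of bounds. The *flip* $(z,t)\mapsto(t\mathbf 1-z,t)$ replaces $\kappa$ by $t-\kappa$ and corresponds to the substitution $x\mapsto\mathbf 1-x$.

The first lemma adapts the modification of the objective function in [9, Remarks 8.14 and 8.15].

**Lemma 4.** *For $c\in\mathbb Z^n$, the inequality $c^Tx\le\max\{c^Tx'\mid x'\in P(n;a)\}$ is a nonnegative integer combination of bounds and at most one profile inequality.*

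**Proof.** Assume $c_1\ge\dots\ge c_n$, and let $\pi$ be the number of positive entries.

Suppose first that $\pi$ lies strictly inside no gap, and let $\ell$ be the $a_i$ nearest to $\pi$. Put $w=0$ if $\ell=\pi$, put $w=c_\ell\le0$ if $\ell=a_1>\pi$, and put $w=c_{\ell+1}>0$ if $\ell=a_m<\pi$. Then $c=w\mathbf 1+\sum_j(c_j-w)\chi^{\{j\}}$ is a combination of bounds that are tight at $\{1,\dots,\ell\}$.

Now let $\alpha<\pi<\beta$, $A=\{1,\dots,\alpha\}$, and $B=\{1,\dots,\beta\}$. Then $c_{\alpha+1}>0\ge c_\beta$. If $c(W)\le0$, raise entries on $W$ in unit steps within $[c_\beta,c_{\alpha+1}]$ until their sum is zero. Otherwise lower them in the same way. Complete the result to a vector $c'$ by the value $c_{\alpha+1}$ on $A$ and $c_\beta$ outside $B$.

Then $c'$ is the normal of an inequality (1) with $\kappa=-c_\beta$ and $t=c_{\alpha+1}-c_\beta$. The difference $c-c'$ is a combination of bounds that are tight at $A$ in the first case and at $B$ in the second. □

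**Remark 5.** Suppose that for each gap there is a $k\le D$ such that $k$ times any atom of height at least two is a sum of profiles from a given family. By Lemma 4, the bounds and the inequalities of this family form a description with dual denominator at most $D$.

Atoms are recognized by a single inequality.

**Proposition 6.** *A profile $(z,t)$ with $t\ge2$ is an atom if and only if $\gcd(\kappa,t)=1$ and*
$$\sum_{j\in W}\min\{u z_j,\ v(t-z_j)\}<g,\tag{2}$$
*where $u\kappa\equiv1\pmod t$, $0<u<t$, and $v=t-u$. Such an atom satisfies $t\le g$ and takes both values $0$ and $t$.*

**Proof.** Put $\varphi(h):=\sum_j\min\{(t-h)z_j,\ h(t-z_j)\}$. Split $z$ into integer vectors of heights $h$ and $t-h$, where $0<h<t$. The sum of the first vector can be any integer between
$$\sum_j\max\{0,z_j-t+h\}=\frac{h\kappa g-\varphi(t-h)}t\quad\text{and}\quad\sum_j\min\{z_j,h\}=\frac{h\kappa g+\varphi(h)}t.$$
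We have an atom exactly when none of these intervals contains a multiple of $g$. This forces $\gcd(\kappa,t)=1$.

By the symmetry $h\leftrightarrow t-h$, it suffices to exclude multiples above $h\kappa g/t$. Write $h\equiv iv\pmod t$ with $0<i<t$. Then $h\kappa\equiv-i$, so the condition reads $\varphi(h)<ig$.

The function $\varphi$ is concave on $[0,t]$ and vanishes at both ends. Its $t$-periodic extension is therefore subadditive; the summands are the two-slope functions familiar from [8]. Hence the condition for $i=1$, which is (2), implies all the others.

The displayed formula gives $\varphi(v)\equiv g\pmod t$, so $0\le\varphi(v)\le g-t$. Finally, if $z$ misses the value $t$ or $0$, then $(\mathbf 0,1)$ or $(\mathbf 1,1)$ can be split off. □

**Lemma 7.** *Let $\beta<n$, and let $c$ be the normal of (1) for an atom $(z,t)$ with $t\ge2$. Let $c'\in\mathbb Z^n$ be maximized over $P(n;a)$ wherever $c$ is.*

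(i) *There is an integer $\kappa'$ such that $c'_j=-\kappa'$ outside $B$, and $z':=c'|_W+\kappa'\mathbf 1$ is nonnegative with sum $\kappa'g$.*

(ii) *If $\alpha>0$, then $c'$ is the normal of a profile $(z',t')$. Moreover, $z'_j=t'$ wherever $z_j=t$, and $z'_j=0$ wherever $z_j=0$.*

**Proof.** Let $U_0=\{j\mid\hat z_j=0\}$ and $U_1=\{j\mid\hat z_j=t\}$. By Proposition 6, $|U_0|>n-\beta$ and $|U_1|>\alpha$. Every $\alpha$-subset of $U_1$ maximizes $c$, and so does the complement of every $(n-\beta)$-subset of $U_0$.

Exchanging elements shows that $c'$ is constant on $U_0$, and also on $U_1$ if $\alpha>0$. These constants are the minimum and the maximum entry of $c'$, because $B$ and $A$ are optimal among the sets of their sizes. Finally, $c'(W)=c'(B)-c'(A)=0$. □

By complementary slackness, Lemma 7 applies to every row that is used in an optimum dual solution for $c$.

Let $\mathcal S(n;a)$ consist of the inequalities (1) for all gaps, all $A\subset B$, and all atoms with $t\ge2$, subject to two restrictions. If $\alpha=0$, we keep only the atoms with $\kappa=1$. If $\alpha>0$ and $\beta=n$, we keep only those with $\kappa=t-1$.

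**Theorem 8.** *The bounds and $\mathcal S(n;a)$ form a TDI description of $P(n;a)$. If $a\ne(0,n)$, then every TDI description of $P(n;a)$ contains $\mathcal S(n;a)$.*

**Proof.** By Remark 5, for the first claim we need only generate the discarded inequalities. If $\alpha=0$, then (1) does not depend on $t$. Write $z$ as a sum of $\kappa$ nonnegative integer vectors of sum $g$. Each of them, with its largest entry as its height, is an atom of index one. The case $\beta=n$ follows by flipping.

For the second claim we may assume $\beta<n$, again by flipping. In a TDI description, the normal $c$ of a member of $\mathcal S(n;a)$ is a sum of nonzero rows, possibly repeated, to which Lemma 7 applies. If $\alpha>0$, they decompose the atom, so there is only one summand. If $\alpha=0$, their numbers $\kappa'$ are positive and add up to $1$, with the same conclusion. This row is tight where $c$ is maximized, which determines its right-hand side. □

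**Example 9.** The counterexample in [9] has $n=4$, $a=(1,4)$, and $c=(2,2,1,-3)$. Its profile decomposes as
$$((5,4,0),5)=((3,3,0),3)+((2,1,0),2).$$
The first summand gives a CF-inequality. The second gives the missing inequality $x_1+x_2-x_4\le1$.

For $n\ge3$, the cycle polytope of the uniform matroid $U_{n-2,n}$ is the simplex $P(n;0,n-1)$. It has $n+1$ facets, whereas $|\mathcal S(n;0,n-1)|=\binom{2n-2}{n-1}-n$.

## 5 The Size of the Minimal System

By Theorem 8, part (a) of Theorem 3 follows from the next statement.

**Proposition 10.** $\max_a|\mathcal S(n;a)|=\Theta(5^n/n^2)$.

**Proof.** Consider first atoms with $u,v\ge2$. Since $u$ and $v$ are coprime, one of them is at least $3$. The sum in (2) does not change when it is extended to $\hat z$. For given $t$ and $\kappa$, the number of vectors $\hat z$ is therefore at most
$$\theta^{-n}\Bigl(\frac1{1-\theta^2}+\frac1{1-\theta^3}\Bigr)^n$$
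for every $0<\theta<1$. For $\theta=3/5$ this is below $4.8^n$. There are at most $n^2$ pairs $(t,\kappa)$, so these atoms are negligible.

All other atoms have $\kappa=1$ or $\kappa=t-1$. By flipping it suffices to count those with $\kappa=1$. Such an inequality is determined by $A$ and $\hat z|_{E\setminus A}$, a nonnegative vector of sum $g$. Any $\alpha$-subset of $\{j\mid\hat z_j=t\}$ can serve as $A$. Hence a gap contributes at most
$$\frac1{\alpha+1}\binom n\alpha\binom{n-\alpha+g-1}g.\tag{3}$$
The last factor is at most $(5/2)^g(5/3)^{n-\alpha}$. For $g\le n/2$, the number (3) is thus at most $(5/2)^{n/2}(8/3)^n<4.3^n$.

At most one gap has $g>n/2$. For it we bound the last factor by $\binom{2(n-\alpha)}{n-\alpha}=O(4^{n-\alpha}/\sqrt n)$. Then (3) is at most
$$O(n^{-3/2})\binom{n+1}{\alpha+1}4^{n-\alpha}=O(5^n/n^2),$$
since every term of the binomial expansion of $(1+4)^{n+1}$ is $O(5^n/\sqrt n)$.

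For the lower bound let $n$ be large, and take $a=(\alpha,n-1)$ with $\alpha=\lfloor n/5\rfloor$. Choose $A$ and a nonnegative integer vector of sum $g-1$ on the $g+1$ elements of $E\setminus A$. Add $1$ to its first largest entry. This operation is injective and produces a unique maximum $t\ge2$.

Let $W$ omit one zero entry. We obtain an atom of index one, and each inequality is obtained at most $\alpha+1$ times. This gives at least
$$\frac1{\alpha+1}\binom n\alpha\binom{2g-1}g=\Omega(5^n/n^2)$$
inequalities. □

## 6 Small Denominators

Throughout this section $1\le D\le\sqrt n/4$. We begin with the lower bound in Theorem 3(b).

**Proposition 11.** *Let $a=(\lfloor n/2\rfloor-1,\ n-1)$. Every description of $P(n;a)$ with dual denominator at most $D$ has at least $\binom n{\lfloor n/2\rfloor}2^{n/(8D)}$ inequalities.*

**Proof.** Here $g=\lceil n/2\rceil$. Choose $t\in\{2D+1,2D+2\}$ with $t\equiv g\pmod2$. Then $Dt\le4D^2\le g/2$. For disjoint $F,Z\subseteq E$ with $|F|=\lfloor n/2\rfloor$ and $|Z|=(g-t)/2$, put
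$$c:=t\chi^F+2\chi^Z-\mathbf 1 .$$
Let $A$ omit one element of $F$, and let $B$ omit one element outside $F\cup Z$. Then $c$ is the normal of an atom $(z,t)$ of index one.

For some $k\le D$, Lemma 7 yields a decomposition $k(z,t)=\sum_i(z^i,t_i)$ into nonzero profiles whose normals are rows of the description. Each $\hat z^i$ equals $t_i$ on $F$. Since $F$ meets $W$, each summand has positive index. There are thus at most $k$ summands, and one of them satisfies $t\le t_i\le kt$.

Outside $F$ we have $0\le\hat z^i\le2k\chi^Z$, and $2k<t_i$. So this row determines $F$ as the set of its largest entries. It also determines the set $Z'\subseteq Z$ of its entries that are neither largest nor smallest. As $z^i(W)\ge g$,
$$|Z'|\ge\frac{g-t_i}{2k}\ge\frac g{4D}\ge\frac n{8D}.$$
Since $|Z|\le|E\setminus F|/2$, at most a fraction $2^{-|Z'|}$ of the choices of $Z$ contain $Z'$. Every $F$ therefore requires $2^{n/(8D)}$ rows of its own. □

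For the upper bound we use a theorem of Hobby and Rice [10], in the way it is used to bisect necklaces [2].

**Theorem 12.** *For integrable real functions $f_1,\dots,f_r$ on a bounded interval, there is a $\pm1$-valued function $\sigma$ with at most $r$ sign changes such that $\int\sigma f_i=0$ for all $i$.*

For an atom $(z,t)$ we write from now on
$$s_j:=\min\{\hat z_j,\ t-\hat z_j\},\qquad S:=\sum_js_j .$$
By (2), $\min\{u,v\}\,S<g$.

**Proposition 13.** $N(n,D)\le2^{\,n+6n/D+O(\log^2n)}$.

**Proof.** Let $(z,t)$ be an atom with $t\ge2$. We claim that $2^i(z,t)$ is a sum of profiles $(w,t)$ of index $\kappa$, each with the following structure. There are a set $X\subseteq E$ with $|X|\le2i$ and a union $J$ of maximal intervals of $E\setminus X$ such that

- $\sum_{j\in J}(1+s_j)\le2n/2^i$,
- $\hat w_j\equiv2^i\hat z_j\pmod t$ for $j\in J$,
- $\hat w_j\in\{0,t\}$ for $j\notin J\cup X$.

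For $i=0$ take $X=\emptyset$ and $J=E$. For the induction step write $2\hat w_j=o_j+e_j$ with $0\le o_j\le t$ and $e_j\in\{0,t\}$. Apply Theorem 12 to the two step functions with values $o_j-e_j$ and $(1+s_j)\chi^J_j$ on $[j-1,j)$. Let $\sigma_j$ be the mean of $\sigma$ on this interval, and put
$$w^\pm_j:=\hat w_j\pm\sigma_j(o_j-e_j)/2 .$$

Both vectors have height $t$ and the same sum as $\hat w$. They agree with $\hat w$ wherever $\hat w_j\in\{0,t\}$. If $\sigma_j=\pm1$, one of them has the entry $o_j$ and the other has $e_j$.

Add to $X$ the at most two indices whose intervals contain a sign change. Round $w^+$ there without changing its sum, and reset $w^-:=2\hat w-w^+$. The sets $J^\pm:=\{j\in J\setminus X\mid\sigma_j=\pm1\}$ complete the step.

Now take $i$ with $D/2<2^i\le D$, and count the possible normals. There are $2^{O(\log^2n)}$ choices for $t$, $\kappa$, $X$, $J$, and $\hat w|_X$. The residues on $J$ are determined by an integer vector with entries $\pm s_j$ and $\sum_{j\in J}(1+s_j)\le4n/D$. Since $\sum_{\ell\in\mathbb Z}(2/5)^{1+|\ell|}<1$, there are at most $(5/2)^{4n/D}\le2^{6n/D}$ such vectors. One more bit per coordinate distinguishes $0$ from $t$. Remark 5 finishes the proof. □

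## 7 Large Denominators

Part (c) of Theorem 3 cannot be obtained from Grötschel's system alone.

**Example 14.** Let $g\le n-2$ be an odd prime, let $a=(1,g+1)$, and take the atom $((2,0,1,\dots,1),2)$. By Lemma 7, no bound occurs in an optimum dual solution for its normal. CF-inequalities have height $g$, so every common denominator $k$ satisfies $g\mid2k$. Hence the system of Theorem 2 needs denominators of order $n$.

Call a profile *sparse* if it has $O(1)$ inner entries.

**Proposition 15.** *There is an absolute integer $L\ge1$ such that, with $k:=\lceil100\sqrt g\rceil$, the profile $Lk(z,t)$ is a sum of sparse profiles for every atom $(z,t)$.*

This implies Theorem 3(c). Indeed, a sparse profile is a sum of sparse atoms. Atoms have height at most $n$, so the sparse ones give only $n^{O(1)}2^n$ inequalities, and Remark 5 applies.

The rest of the section proves Proposition 15. A *batch of $M$ pieces of height $h$* is a real vector of height $Mh$ whose sum is a multiple of $Mg$. The next lemma uses rounding at a basic solution, in the spirit of [3].

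**Lemma 16.** *Let $w$ be an integral batch of $M$ pieces of height $h$, with $r$ entries not divisible by $h$. Then $w$ is the sum of $M$ profiles of height $h$, each with at most $r/M+6$ inner entries.*

**Proof.** For $M\ge2$ let $M_1=\lfloor M/2\rfloor$ and $M_2=\lceil M/2\rceil$. Write each $w_j$ as a sum of $M$ integers from $[0,h]$, at most one of them inner. For each $j$ we assign $M_1$ of these summands to a first part and the others to a second part.

Consider one probability distribution on the assignments for each $j$. Require that the first part receive, in expectation, the fraction $M_1/M$ of the total sum and of the $r$ inner summands. The uniform distributions satisfy these two equations. In a basic solution all but at most two coordinates are deterministic.

Take the expected values and round those two coordinates, preserving the sum. We obtain integral batches of $M_i$ pieces with at most $rM_i/M+2$ entries not divisible by $h$. Now recurse. Read backward, the numbers of pieces along a branch are at least $1,2,3,5,9,\dots$. So the ratio $r/M$ grows by at most $2(1+\frac12+\frac13+\frac15+\cdots)\le6$. □

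**Remark 17.** Any batch can be *rounded*: keeping the sum fixed, move every entry to a neighboring multiple of $h$, except for at most one entry, which stays between its neighboring multiples. Multiples of $h$ are not moved. The result is integral, and by Lemma 16 it is a sum of sparse profiles.

Fix an atom $(z,t)$. If it has at most $2k$ inner entries, apply Lemma 16 to $kz$ with $M=k$ and $h=t$. So assume that it has more than $2k$ inner entries. Then $g>2k$, whence $k>20000$. Put
$$K:=g/k\le k/10^4,\qquad F:=\{j\in W\mid z_j>t/2\}.$$
We distinguish four cases. Only the second needs the factor $L$; in the others we decompose $k(z,t)$.

### Case 1: $t\le20k$ and $S\ge Kt$

Let $\tau\in\{0,\dots,t-1\}$ be the residue of $\kappa k$ modulo $t$, and put
$$x:=\frac\tau t\,kz+\frac{\tau(t-\tau)g}{tS}\,s .$$
The coefficient of $s$ is at most $k\tau(t-\tau)/t^2$. Hence $x$ has height $\tau k$, and $kz-x$ has height $(t-\tau)k$. Their sums are $\tau g\lceil\kappa k/t\rceil$ and $(t-\tau)g\lfloor\kappa k/t\rfloor$. Both are thus batches with pieces of height $k$. Rounding $x$ also rounds $kz-x$, and Remark 17 applies.

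### Case 2: $t\le20k$ and $S<Kt$

We remove four batches from $Lkz$ so that all but $O(k)$ entries become divisible by $t$.

Let $Z_0$ consist of $2k$ indices with the largest $s_j$, and let $s^*\ge1$ be the least of these values. Outside $Z_0$ put $y:=z-t\chi^F$. On $Z_0$ consider the two choices $y=s^*\chi^{Z_0\setminus F}$ and $y=-s^*\chi^{Z_0\cap F}$. Their sums differ by $2ks^*$. After flipping $z$ and complementing $F$ if necessary, we may assume that the first choice gives
$$Y:=y(W)\ge ks^* .$$
Note that $|y_j|\le\min\{s_j,s^*\}$, that $Y<Kt$, and that $g\le kY$.

Put $\zeta:=(z-y)/t\in[0,1]^W$. Then $\zeta=\chi^F$ outside $Z_0$. Also $\zeta_j\le1/2$ if $y_j>0$, and $\zeta_j=1$ if $y_j<0$.

Given integers $h,T\ge1$ and $d$ with $h\kappa+d\equiv0\pmod t$, put $\mu:=(hY+dg)/t$. Suppose that each nonzero entry of a vector $y'$ has the sign of the corresponding entry of $y$, that $|y'_j|\le T/2$, and that $y'(W)=T\mu/h$. Then
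$$x:=Th\zeta+hy'\tag{4}$$
has height $Th$ and sum $Tg(h\kappa+d)/t$. It is therefore a batch of $T$ pieces of height $h$. Define its *surplus* as
$$x(W)-Th\kappa g/t=T(\mu-hY/t)=Tdg/t .$$
Since $\gcd(\kappa,t)=1$, we may prescribe $d$ and find a suitable $h$ among any $t$ consecutive integers. We choose four parameter sets.

1. Let $d_1=-\lceil90kY/g\rceil$, $100k\le h_1\le120k$, and $T_1=\lfloor h_1Y/\mu_1\rfloor$. Since $-91kY\le d_1g\le-90kY$, we get $4t\le T_1\le12t$. The surplus lies between $-1092kY$ and $-360kY$.
2. Let $k\le h_2\le21k$ with $h_1+h_2\equiv Lk\pmod t$. Choose $d_2$ so that $g\le\mu_2<2g$, and let $T_2=\lfloor h_2Y/\mu_2\rfloor$. Then $2s^*\le T_2\le21t$. The surplus lies between $-441kY$ and $21kY$.
3. Let $T_3=1$. Choose $0\le d_3<t$ so that the first three surpluses add up to a multiple of $g$, and take $k\le h_3\le21k$. This total is negative. Call it $-T_4g$; then $T_4=O(Y/K)=O(t)$.
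4. Use this $T_4$ with $d_4=t$ and $k\le h_4\le21k$. Then $t\mid h_4$, and the four surpluses add up to zero.

In all four cases $0<\mu/h\le2K$. For batches 1 and 2, obtain $y'$ from $y$ by lowering positive entries, one after another, by the total amount $Y-T\mu/h<2K$. This changes at most $2K+1$ entries.

For batches 3 and 4, let $y'=\theta y^+$, where $y^+$ is the positive part of $y$ and $\theta$ gives the required sum. Then $\theta\le2KT/Y=O(1)$ and $\theta s^*\le2KT/k\le T/2$. So all four vectors (4) are batches.

Round them. Each has height $H=O(kt)$ and satisfies
$$x_j=O(k)\,z_j,\qquad H-x_j=O(k)\,(t-z_j),$$
with constants independent of $L$. Before rounding this follows from $|y_j|\le s_j$. Rounding changes only coordinates at which $z$ is inner, and it changes them by $O(k)$.

Hence, for a large absolute $L$, subtracting the four rounded batches from $Lk(z,t)$ leaves a profile $(w,H_0)$ with $H_0\ge kt$. The total surplus is zero, so $w(W)=H_0\kappa g/t$. This is a multiple of $g$, and therefore $t\mid H_0$. Thus $w$ is a batch of at least $k$ pieces of height $t$.

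Outside $Z_0$, the rounded third batch is at least $h_3\chi^F$ and exceeds it by at most $\mu_3+h_3|Z_0|$ in total. It therefore differs from $h_3\chi^F$ in $O(k)$ entries. So, for all but $O(k)$ indices,
$$w_j=H_0\chi^F_j+(Lk-h_1-h_2)\,y_j-(\text{a multiple of }h_4)\equiv0\pmod t .$$
Lemma 16 decomposes $w$ into sparse profiles.

### Preparations for $t>20k$

By flipping, assume $u\le v$. Then $2ku<uS<g$, so $u<K/2$. Put
$$y:=z-t\chi^F,\qquad p:=(u\kappa-1)/t,\qquad e:=u|F|-pg .$$
For a profile $(w,H)$, call $w(W)-H|F|$ its *mass*, and define the integer
$$\delta(w,H):=\frac{u\,w(W)}g-pH=\frac{He+u\cdot\text{mass}}g .$$
The function $\delta$ is additive, and $\delta(z,t)=1$. Together with $u|y(W)|<g$ this gives $0<e<2g/t<K/10$. For $h\equiv t\pmod u$, the number $\sigma(h):=g(1+ph)/u$ is a multiple of $g$.

Let $Z:=\{j\mid0<z_j\le K/u\}$, a set disjoint from $F$. The $j$th term of (2) equals $uz_j$ for $j\notin F$, and it is at least $\frac t2\min\{u,s_j\}$ for $j\in F$. Every inner entry outside $Z$ thus contributes more than $K$. There are fewer than $k$ such entries, and so $|Z|>k$.

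A *layer* of height $h$ and mass $\mu\ge0$, where $g\mid h|F|+\mu$, has the value $h$ on $F$ and on $\lfloor\mu/h\rfloor$ elements of $Z$. The rest of its mass lies on one more element of $Z$. Layers are sparse profiles.

### Case 3: $t>20k$ and $u\,z(Z)\le g/4$

Start with $k(z,t)$, and call $j\in Z$ *live* if its current value is at least $k$. While more than $k$ indices are live, subtract a layer of height $k$ and mass in $[g,2g)$, using live indices. Let $T$ be the number of layers, $(w,H)$ the remainder, and $Z'$ the final set of live indices.

A layer uses at most $2K+1$ elements of $Z$, so $k/2\le|Z'|\le k$. The removed mass is at most $kg/(4u)$, so $T\le k/4$. Hence $H=k(t-T)\ge kt/2$, and $w$ does have height $H$. At most $T$ entries in $Z$ are not multiples of $k$, so $w$ has at most $3k$ inner entries.

A removed layer of mass $\mu$ has $1\le\delta\le2u\mu/g$. Therefore $q:=\delta(w,H)$ satisfies $k/2\le q\le k-T$, and $H/q\ge t$.

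From $-pH\equiv q$ and $-pt\equiv1\pmod u$ we get $H\equiv qt\pmod u$. Choose $h\equiv t\pmod u$ with $|h-H/q|\le u/2$. Then $(H-qh)/u$ is an integer of absolute value at most $q/2$. So there are integers $q_{-1},q_0,q_1\ge q/8$ with sum $q$ such that the numbers $H_i:=q_i(h+iu)$ add up to $H$.

We split $w$ into three vectors of heights $H_i$ and sums $q_i\sigma(h+iu)$. The proportional share $(H_i/H)w$ misses the required sum by
$$\Delta_i=\frac{gq_i}u\Bigl(1-\frac{h+iu}{H/q}\Bigr),\qquad|\Delta_i|\le\frac{3gq_i}{2t},\qquad\sum_i\Delta_i=0 .$$
Spread $\Delta_i$ evenly over $Z'$. This changes each entry by at most $3gq_i/(tk)\le q_i/2$. On $Z'$ we have $k\le w_j\le g\le H-k$, and $H_i/H\ge q_i/(2k)$. So the corrected shares still have heights $H_i$.

They solve a capacitated transportation problem with integer data, which therefore has an integral solution. Its three parts are batches of at least $k/16$ pieces, each batch with at most $3k$ inner entries. Lemma 16 applies.

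### Case 4: $t>20k$ and $u\,z(Z)>g/4$

Put $\Gamma:=kg/u=k^2K/u$. Choose $h\equiv t\pmod u$ such that $\rho:=k-h$ lies in $[k/100,k/50]$. Put
$$\mu:=\sigma(h)-h|F|=(g-he)/u,\qquad\lambda:=\mu/h\in[0.9K/u,\ 1.1K/u].$$

*Reduction modulo $g$.* Let $y^0:=ky$ on $Z$. Elsewhere obtain $y^0_j$ from $ky_j$ by reducing its absolute value modulo $g$. Then $|y^0_j|\le\min\{ks_j,g\}$ for all $j$. Suppose that
$$H\equiv kt\pmod g,\qquad g\le H\le kt/2 .\tag{5}$$
Then $kz-(H\chi^F+y^0)$ has height $kt-H$, and all its entries are divisible by $g$. It is thus a sum of profiles of height $g$ without inner entries. It remains to decompose $(H\chi^F+y^0,H)$ for one $H$ satisfying (5), which we fix below.

For $j\in F$ we have $|y^0_j|\le\max\{k,g/u\}\min\{u,s_j\}$. By (2),
$$|y^0(F)|\le\frac{2g}t\max\{k,g/u\}=\frac{2K}t\,\Gamma<\Gamma/100 .$$
Since $y^0(Z)>\Gamma/4$ and $kS<\Gamma$, the mass $y^0(W)$ lies between $0.24\Gamma$ and $\Gamma$.

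*Correction of the entries.* On $Z$ we have $y^0=hz+\rho z$. Remove layers of height $\rho$ and mass in $[g,2g)$ from the share $\rho z$ as long as possible. They take mass at most $\Gamma/50$. So there are at most $k/50$ of them, and their total height $H_1$ is at most $k^2$.

Afterward at most $2g/\rho+1+k/50\le k/20$ entries in $Z$ differ from $hz_j$. The remaining mass $Y_1$ lies in $[0.22\Gamma,\Gamma]$.

*Correction of the height.* Let $H'$ be the largest integer with $H'\equiv kt-H_1\pmod g$ and $\lambda H'\le Y_1-2g$. Since $2g\le\Gamma/10^4$ and $g\le k^2/10^4$, we have $0.19k^2\le H'\le2k^2$. Thus $H:=H'+H_1$ satisfies (5).

Remove two layers with heights in $[h/3,h]$ and masses below $g$ so that the remaining height is a multiple $Th$ of $h$. Then $H'-2h\le Th\le H'$. The remaining mass has the form $T\mu+Mg$ with $M$ an integer. The choice of $H'$ gives
$$0\le Mg<2g+\lambda(g+2h),\qquad\text{so that}\qquad M\le4K/u .$$
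Finally remove $M$ layers of height $h$ and mass $\mu+g\le2g$.

These last $M+2$ layers are available. Their total mass is below $\Gamma/1000$, so $Z$ always retains mass at least $\Gamma/5$. Every entry in $Z$ is at most $\Gamma/k$, so at least $k/5$ of them are nonzero. At most
$$k/20+2(3g/h+1)+M\le k/10$$
of them are not multiples of $h$. Hence at least $k/10$ entries are at least $h$, which is more than any of these layers uses.

What remains has mass $(T-M)\mu$, and $T-M\ge k/10$. Its entries lie in $[0,g]$ outside $F$, and in $[(T-M)h-g,\ (T-M)h]$ on $F$. As $(T-M)h\ge g$, it is a batch of $T-M$ pieces of height $h$. At most $2k$ of its entries are not divisible by $h$, so Lemma 16 decomposes it into sparse profiles.

This completes the proofs of Proposition 15 and Theorem 3. □
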